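# Sharp Small-Support Thresholds for the Type of a Subspace of $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a subspace of real $L^1$ over a nonatomic probability space. Let $\alpha^*(M)$ be the largest $\alpha$ such that zero is a best approximant from $M$ to every function supported on a set of measure at most $\alpha$. For $1<p\le2$, let $\alpha_p$ be the value of this parameter for the span of independent symmetric $p$-stable variables. We prove that $\alpha^*(M)\ge\alpha_p$ forces $M$ to have Rademacher type $p$, with a constant depending only on $p$. The threshold and the exponent are both best possible. In particular, a subspace that reaches the Gaussian value $\alpha_2=0.239\ldots$ is isomorphic to a Hilbert space with an absolute constant. If it is infinite dimensional, then its elements satisfy the sharp inequality $\|m\|_4^4\le3\|m\|_2^4$.

**Keywords** $L^1$-approximation · Small support · Rademacher type · Stable random variables · Banach–Mazur distance

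**Mathematics Subject Classification** 41A50 · 46B07 · 46B09

## 1 Introduction

If a function is supported on a sufficiently small set, then its best $L^1$-approximant from a given subspace $M$ is often zero. Benyamini, Kroó, Pinkus [4] introduced the critical size $\alpha^*(M)$ of such a set. Over a nonatomic probability space they proved that a closed subspace has $\alpha^*(M)>0$ exactly when it is reflexive. They also conjectured that no infinite dimensional subspace exceeds the Gaussian value $\widetilde\alpha=0.239\ldots$, and this was proved by Malykhin, Ryutin [12]. We show that these two results are the ends of one sharp scale: each value of $\alpha^*(M)$ in $(0,\widetilde\alpha]$ guarantees a definite Rademacher type, and the stable variables determine which one.

The results are stated in Sect. 2, where they are compared with earlier work. Section 3 proves the main theorem for $p<2$, by means of a second-order estimate for stable random elements of $M$. The case $p=2$ needs a different argument, given in Sect. 4. In Sect. 5, we obtain the exact order of the largest possible distance from $M$ to Euclidean space, and we study the subspaces for which our bounds are attained.

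## 2 $\alpha^*(M)$ and the Type of $M$

Throughout, $(B,\nu)$ is a nonatomic probability space and $M\ne\{0\}$ is a linear subspace of the real space $L^1(B,\nu)$. Set
$$|||m|||_\alpha:=\sup_{\nu(N)\le\alpha}\int_N|m|\,d\nu,\qquad \alpha^*(M):=\max\Big\{\alpha:\ |||m|||_\alpha\le\tfrac12\|m\|_1\text{ for all }m\in M\Big\}.$$
By [4, Corollary 5], we have $\alpha\le\alpha^*(M)$ if and only if zero is a best $L^1$-approximant from $M$ to every function supported on a set of measure at most $\alpha$. The following is known.

**Theorem 1**

(i) ([4, Theorem 8]) *A closed subspace $M$ satisfies $\alpha^*(M)>0$ if and only if it is reflexive.*

(ii) ([12]) *If $M$ is infinite dimensional, then $\alpha^*(M)\le\widetilde\alpha:=\mathbb P(|\theta|>\sqrt{2\ln2})$, where $\theta$ is a standard Gaussian variable.*

The number $\widetilde\alpha$ is also the threshold for $\ell_1$-decoding with Gaussian matrices, see Dwork, McSherry, Talwar [5]. For sharp results on $\alpha^*$ for trigonometric polynomials, see Areshidze [2] and the references there.

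For $1\le p\le2$, we say that $M$ has *type $p$* if there is a $T$ such that
$$\int_B\Big(\sum_if_i^2\Big)^{1/2}d\nu\le T\Big(\sum_i\|f_i\|_1^p\Big)^{1/p}$$
for all finite families $f_i\in M$. The least such $T$ is denoted by $T_p(M)$. By the Khinchine inequality, this is the usual Rademacher type $p$ constant up to an absolute factor. Let $p(M)$ be the supremum of the types of $M$.

**Example 1** (Stable Random Variables) For $1<p\le2$, let $\theta=\theta^{(p)}$ have characteristic function $e^{-|t|^p/p}$. It has a bounded, positive, continuous density, and $\mathbb P(|\theta|>t)\le C_pt^{-p}$. Its first absolute moment is
$$\mu:=\mathbb E|\theta|=\tfrac2\pi\,p^{-1/p}\,\Gamma(1-1/p).$$
For these and other standard facts on stable laws, see Samorodnitsky, Taqqu [17]. Define $b=b_p>0$ and $\alpha_p$ by
$$\mathbb E\,|\theta|\chi_{\{|\theta|>b\}}=\mu/2,\qquad \alpha_p:=\mathbb P(|\theta|>b).$$
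Let $S_p\subset L^1(B,\nu)$ be the closed span of a sequence of independent copies of $\theta$, as in [4, Example 19]. Every element of $S_p$ is distributed as a multiple of $\theta$. Thus $\alpha^*(S_p)=\alpha_p$. Moreover, $S_p$ is isometric to $\ell_p$, so $p(S_p)=p$. For $p=2$, the variable $\theta$ is standard Gaussian, $b=\sqrt{2\ln 2}$, and $\alpha_2=\widetilde\alpha$.

We shall see in Lemma 7 that $p\mapsto\alpha_p$ is an increasing homeomorphism of $(1,2]$ onto $(0,\widetilde\alpha]$. We set $\alpha_1:=0$. Here is our main result.

**Theorem 2** *For each $1<p\le2$, there is a constant $C_p$ such that every subspace $M$, of finite or infinite dimension, satisfies*
$$\alpha^*(M)\ge\alpha_p\quad\Longrightarrow\quad T_p(M)\le C_p.$$

**Remark** The space $S_p$ shows that the conclusion cannot be improved to a larger type. The spaces $S_q$, with $q<p$ close to $p$, show that $\alpha_p$ cannot be replaced by any smaller number.

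**Corollary 3** *If $M$ is infinite dimensional, then*
$$\alpha^*(M)\le\alpha_{p(M)}.$$
*For every value of $p(M)$ in $[1,2]$, there is a subspace for which equality holds.*

Let $d$ denote the Banach–Mazur distance.

**Corollary 4** *For $1<p\le2$ and every $n$,*
$$n^{1/p-1/2}\le\sup\big\{d(M,\ell_2^n):\ \dim M=n,\ \alpha^*(M)\ge\alpha_p\big\}\le C_p'\,n^{1/p-1/2}.$$
*Every closed subspace with $\alpha^*(M)\ge\widetilde\alpha$ is isomorphic to a Hilbert space, with an absolute constant.*

The conclusions so far concern only the normed space $M$. When equality holds in Corollary 3, we also obtain integrability with respect to the original measure, without a change of density.

**Theorem 5** *Let $M$ be infinite dimensional.*

(i) *If $\alpha^*(M)=\widetilde\alpha$, then $M\subset L^4(B,\nu)$ and*
$$\|m\|_4^4\le3\|m\|_2^4,\qquad\|m\|_2\le\sqrt3\,\|m\|_1$$
*for all $m\in M$. The constant $3$ in the first inequality is best possible.*

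(ii) *If $p=p(M)\in(1,2)$ and $\alpha^*(M)=\alpha_p$, then $\nu\{|m|>t\}\le C_p''\,t^{-p}\|m\|_1^p$ for all $m\in M$ and $t>0$.*

**Remark** Rosenthal [16] proved that a reflexive subspace of $L^1$ has type $p$ for some $p>1$. Together with Theorem 1(i), this shows that $\alpha^*(M)>0$ implies some nontrivial type. Theorem 2 identifies the best exponent, and shows that it is attained, with a uniform constant.

The role of stable laws in subspaces of $L^1$ goes back to Aldous [1], see also Guerre, Levy [6]. The idea of testing a space on a $p$-stable random vector, and controlling its norm by martingale differences, is taken from Pisier [14]. To reach the endpoint we need fluctuation estimates of the exact order, for level sets as well as for the norm. Theorem 1(ii) is used only for the case $p(M)=2$ of Corollary 3.

We start with two elementary facts. From now on, $c,C>0$ denote constants that depend only on $p$ and may change from line to line. For $\lambda\ge0$, set
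$$\psi_\lambda(y):=(|y|-\lambda)_+-\tfrac12|y|+\lambda\alpha_p.$$
This function is $1$-Lipschitz in each of $y$ and $\lambda$.

For $0<\alpha\le1$, we have
$$|||m|||_\alpha=\min_{\lambda\ge0}\Big\{\lambda\alpha+\int_B(|m|-\lambda)_+\,d\nu\Big\},$$
see Bennett, Sharpley [3, Chap. 2]. Hence, if $\alpha^*(M)=\alpha_p+\varepsilon$ with $\varepsilon\ge0$, then for each $m\in M$ there is a $\lambda$ with
$$\int_B\psi_\lambda(m)\,d\nu\le-\varepsilon\lambda,\qquad\frac{\|m\|_1}2\le\lambda\le\frac{\|m\|_1}{2\alpha_p}.\tag{1}$$
The bounds on $\lambda$ follow from the first inequality, since $(|y|-\lambda)_+$ is at least $|y|-\lambda$ and at least $0$.

**Lemma 6** *Let $r\ge0$ satisfy $\int_Br\,d\nu=1$, and set $\delta^2:=\int_B(\sqrt r-1)^2d\nu$. Then, for all $\lambda\ge0$,*
$$\int_B\mathbb E\,\psi_\lambda\big(r(x)\theta\big)\,d\nu(x)\ge c\Big(\delta^2+\big(\sqrt\lambda-\sqrt b\big)^2\Big).$$

*Proof* Let $g(\lambda):=\mathbb E\,\psi_\lambda(\theta)$. Then $g(b)=0$ and $g'(\lambda)=\alpha_p-\mathbb P(|\theta|>\lambda)$. Thus $g$ is convex, $g'(b)=0$ and $g''(b)>0$. It follows that
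$$g(\lambda)\ge c\,\frac{(\lambda-b)^2}{\lambda+b}\ge c\big(\sqrt\lambda-\sqrt b\big)^2.$$
By homogeneity, and by continuity at $r=0$, the integral in the lemma is at least $cE^2$, where $E:=\|\sqrt\lambda-\sqrt{br}\|_2$. As $\|\sqrt{br}\|_2=\sqrt b$, the triangle inequality gives $|\sqrt\lambda-\sqrt b|\le E$, and then $\sqrt b\,\delta\le2E$. $\square$

**Lemma 7** *The function $p\mapsto\alpha_p$ is continuous and strictly increasing on $(1,2]$, and it tends to $0$ as $p\to1$.*

*Proof* If $1<q<p$, then $\theta^{(q)}$ has the law of $A\theta^{(p)}$, where $A$ is positive, integrable, nonconstant and independent of $\theta^{(p)}$, see [17, Sect. 1.3]. By Lemma 6 and homogeneity, $\mathbb E\,\psi_\lambda(\theta^{(q)})>0$ for every $\lambda\ge 0$, where $\psi_\lambda$ is the function associated with $p$. Thus (1) fails for $S_q$, and $\alpha_q<\alpha_p$.

The density of $\theta^{(p)}$ at $t$ is positive and jointly continuous in $(p,t)$, and $\mu$ is continuous in $p$. Since $b$ is determined by $\mathbb E|\theta|\chi_{\{|\theta|\le b\}}=\mu/2$, both $b$ and $\alpha_p$ are continuous in $p$. As $p\to1$, we have $b\ge\mu/2\to\infty$, while $\theta^{(p)}$ converges in law. Hence $\alpha_p\to0$. $\square$

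## 3 Stable Random Elements of $M$

In this section $1<p<2$. Given $f_1,\dots,f_n\in M$ and independent copies $\theta_i$ of $\theta$, set
$$G:=\sum_i\theta_if_i,\qquad r:=\Big(\sum_i|f_i|^p\Big)^{1/p},\qquad V:=\sum_i\|f_i\|_1^p.$$
For each $x$, the variable $G(x)$ has the law of $r(x)\theta$. The next result says that $r$ must be nearly constant when $V$ is small compared with $\|r\|_1^p$.

**Proposition 8** *Assume that $\alpha^*(M)=\alpha_p+\varepsilon$ with $\varepsilon\ge0$, and that $\rho:=\int_Br\,d\nu>0$. Then*
$$\varepsilon\rho+\int_B\big(\sqrt r-\sqrt\rho\big)^2d\nu\le CV\rho^{1-p}.$$

It is essential that the bound be linear in $V$, with no logarithmic loss. The proof rests on two fluctuation estimates. Let $\omega(t):=t^2/2$ for $|t|\le1$, and $\omega(t):=|t|-1/2$ otherwise.

**Lemma 9** *We have $\mathbb E\,\omega\big(\|G\|_1-\mathbb E\|G\|_1\big)\le CV$.*

*Proof* Reveal $\theta_1,\dots,\theta_n$ in order. The martingale differences $d_i$ of $\|G\|_1$ satisfy $|d_i|\le\|f_i\|_1(|\theta_i|+\mu)$. Since
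$$\omega(t+d)\le\omega(t)+\omega'(t)d+2\min(d^2,|d|),$$
the expectation is at most $2\sum_i\mathbb E\min(d_i^2,|d_i|)$. The tail bound for $\theta$, together with $1<p<2$, bounds the $i$th term by $C\|f_i\|_1^p$. $\square$

**Lemma 10** *Let $0<\eta\le1$ and $B_0:=\{r\ge\eta\}$. Let $J\subset\mathbb R$ be an interval or a half-line, and $\ell:=\min(|J|,1)$. Then*
$$\operatorname{Var}\nu\{x\in B_0:G(x)\in J\}\le C_{p,\eta}\,\ell^{1-p/2}\,V.$$

*Proof* Constants in this proof may also depend on $\eta$. Set $\Phi(m):=\nu\{x\in B_0:m(x)\in J\}$. For $K\ge2$, we may represent $G$ in law as
$$G=\sum_{k=1}^K\sum_{i=1}^nK^{-1/p}\theta_{k,i}f_i,$$
with independent copies $\theta_{k,i}$ of $\theta$. Reveal the terms in the lexicographic order of $(k,i)$.

At step $(k,i)$, write $G=S+z+W$, where $z$ is the current term, $S$ is the sum of the earlier terms, and $W$ is the sum of the later ones. Set
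$$\Delta:=\mathbb E_W\big[\Phi(S+z+W)-\Phi(S+W)\big].$$
The martingale difference of $\Phi(G)$ at this step is $\Delta-\mathbb E_z\Delta$. Its second moment is therefore at most $\mathbb E\Delta^2$. We estimate $\Delta$ in two ways, in terms of $Z:=\|z\|_1$.

First, let $k<K$ and $\sigma_k:=(1-k/K)^{1/p}$. For $x\in B_0$, the variable $W(x)$ is stable with scale at least $\eta\sigma_k$, so its density is at most $C/\sigma_k$. Hence $y\mapsto\mathbb P(y+W(x)\in J)$ has Lipschitz constant at most $C/\sigma_k$, and
$$|\Delta|\le C\min(Z/\sigma_k,1).$$

Second, for every $k$ and $x\in B_0$, the variable $(S+W)(x)$ is independent of $z$ and is stable with scale at least $\eta/2$. The symmetric difference of $J$ and $J-z(x)$ has length at most $2\min(|z(x)|,|J|)$. Integrating over $B_0$, we obtain
$$\mathbb E\big(|\Delta|\;\big|\;z\big)\le C\min(Z,\ell)\le C\ell^{1-p/2}Z^{p/2}.$$

Now $\mathbb P(Z>t)\le Cat^{-p}$, where $a:=\|f_i\|_1^p/K$. For $k<K$, the two estimates give
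$$\begin{aligned}\mathbb E\Delta^2&\le C\ell^{1-p/2}\,\mathbb E\big[\min(Z/\sigma_k,1)Z^{p/2}\big]\\&\le C\ell^{1-p/2}a\Big(\frac1{\sigma_k}\int_0^{\sigma_k}t^{-p/2}dt+\int_{\sigma_k}^\infty t^{-1-p/2}dt\Big)\le C\ell^{1-p/2}a\,\sigma_k^{-p/2}.\end{aligned}$$
As $\sum_{k<K}K^{-1}(1-k/K)^{-1/2}\le2$, these steps contribute at most $C\ell^{1-p/2}V$ in all. For $k=K$, we use $\mathbb E\Delta^2\le\mathbb E|\Delta|\le C\,\mathbb EZ$. These last steps contribute at most $CK^{-1/p}\sum_i\|f_i\|_1$, which tends to $0$ as $K\to\infty$. $\square$

*Proof of Proposition 8* By homogeneity, we may assume $\rho=1$. Then $\mathbb E\|G\|_1=\mu$. Let $\delta^2\le2$ be as in Lemma 6, and set
$$F(\lambda):=\int_B\psi_\lambda(G)\,d\nu,\qquad\overline F(\lambda):=\mathbb EF(\lambda),\qquad X:=F(b)-\overline F(b).$$
The interval $I:=[\mu/4,\mu/\alpha_p]$ contains $b$, by (1) applied to $S_p$. By Lemma 6, there is a $c_1=c_1(p)>0$ such that
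$$\overline F(\lambda)\ge c_1\big(\delta^2+(\lambda-b)^2\big),\qquad\lambda\in I.\tag{2}$$
Fix $\eta:=\min\{1/4,\,c_1/(16\mu)\}$, and let $B_0:=\{r\ge\eta\}$ and $B_1:=B\setminus B_0$. For $j=0,1$ and $y>0$, set
$$D^j_y:=\nu\{x\in B_j:|G(x)|>y\}-\mathbb E\,\nu\{x\in B_j:|G(x)|>y\}.$$
Since $\partial_\lambda\psi_\lambda(t)=\alpha_p-\chi_{\{|t|>\lambda\}}$ for $\lambda\neq|t|$, we have
$$F(\lambda)-\overline F(\lambda)=X-\int_b^\lambda(D_y^0+D_y^1)\,dy.\tag{3}$$

We claim that every realization of $G$ satisfies
$$X+\frac{\varepsilon\mu}4+c_1\delta^2\le C(D_b^0)^2+C\int_I\frac{(D_y^0-D_b^0)^2}{|y-b|}\,dy+\int_I|D_y^1|\,dy+C\omega\big(\|G\|_1-\mu\big).\tag{4}$$

Suppose first that $|\|G\|_1-\mu|\le\mu/2$. The number $\lambda$ given by (1) for $m=G$ then lies in $I$. From (1), (2) and (3),
$$X+\frac{\varepsilon\mu}4+c_1\delta^2\le-c_1(\lambda-b)^2+\int_b^\lambda(D_y^0+D_y^1)\,dy.$$
We bound the integral of $D_y^0=D_b^0+(D_y^0-D_b^0)$ by means of
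$$|D_b^0|\,|\lambda-b|\le\frac{c_1}2(\lambda-b)^2+\frac{(D_b^0)^2}{2c_1},\qquad|D_y^0-D_b^0|\le c_1|y-b|+\frac{(D_y^0-D_b^0)^2}{4c_1|y-b|}.$$
The terms in $(\lambda-b)^2$ cancel, and (4) follows.

Suppose next that $|\|G\|_1-\mu|>\mu/2$. Then $\omega(\|G\|_1-\mu)\ge c(1+\|G\|_1)$, while $X\le F(b)\le\|G\|_1/2+b$. As $\varepsilon\le1$ and $\delta^2\le2$, the last term of (4) alone dominates the left-hand side. This proves the claim.

Now take expectations in (4), noting that $\mathbb EX=0$. By Lemma 10,
$$\mathbb E(D_b^0)^2\le CV,\qquad\mathbb E(D_y^0-D_b^0)^2\le CV|y-b|^{1-p/2}.$$
Since $|y-b|^{-p/2}$ is integrable on $I$, the first two terms on the right contribute at most $CV$. So does the last term, by Lemma 9. Finally, $(\sqrt r-1)^2\ge1/4$ on $B_1$, and therefore
$$\mathbb E\int_I|D_y^1|\,dy\le2\int_{B_1}\mathbb E|G(x)|\,d\nu(x)\le2\mu\eta\,\nu(B_1)\le8\mu\eta\delta^2\le\frac{c_1}2\delta^2.$$
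Hence $\varepsilon\mu/4+c_1\delta^2/2\le CV$. $\square$

*Proof of Theorem 2 for $p<2$* We first prove that
$$\int_B\max_i|f_i|\,d\nu\le C\Big(\sum_i\|f_i\|_1^p\Big)^{1/p}\tag{5}$$
for all $f_1,\dots,f_n\in M$. Normalize so that $V=1$, and set $h:=\max_i|f_i|$. As $h\le r$, we may assume that $\int_Br\,d\nu>1$. Let $\kappa:=(\int_Br\,d\nu)^{-p}<1$. Let the $A_i$ be independent, equal to $1$ with probability $\kappa$ and to $0$ otherwise, and set
$$R:=\Big(\sum_i(\kappa+A_i)|f_i|^p\Big)^{1/p},\qquad\rho:=\int_BR\,d\nu,\qquad\overline\rho:=\mathbb E\rho.$$
Then $\rho\ge1$, and $\overline\rho\le2^{1/p}\le2$ by Jensen's inequality. Apply Proposition 8 to the family $(\kappa+A_i)^{1/p}f_i$ and take expectations. This gives
$$\mathbb E\int_B\big(\sqrt R-\sqrt\rho\big)^2d\nu\le C\,\mathbb E\sum_i(\kappa+A_i)\|f_i\|_1^p=2C\kappa.$$
Changing $A_i$ changes $\rho$ by at most $\|f_i\|_1\le1$. The Efron–Stein inequality therefore gives
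$$\mathbb E\big(\sqrt\rho-\sqrt{\overline\rho}\big)^2\le\operatorname{Var}\rho\le\kappa\sum_i\|f_i\|_1^2\le\kappa.$$
Consequently,
$$\mathbb E\int_B\big(\sqrt R-\sqrt{\overline\rho}\big)^2d\nu\le C\kappa.$$

For each $x$, choose an index $i$ with $|f_i(x)|=h(x)$. With probability $\kappa$ we have $A_i=1$, and then $R(x)\ge h(x)$. The left-hand side above is thus at least $\kappa\int_B(\sqrt h-\sqrt2)_+^2\,d\nu$. The factor $\kappa$ cancels. Since $h\le2(\sqrt h-\sqrt2)_+^2+4$, we obtain (5).

The passage from (5) to type $p$ is a known step, cf. Pisier [15], and we include it for completeness. Keep $V=1$. Let $h_k(x)$ be the $k$th largest of the numbers $|f_i(x)|$, with $h_k:=0$ for $k>n$. For $k\le n$, select each index independently with probability $1/k$. For each $x$, one of the $k$ largest values is selected with probability at least $1/2$. Applying (5) to the selected functions, and then Jensen's inequality, we get $\int_Bh_k\,d\nu\le Ck^{-1/p}$. Hence
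$$\int_B\Big(\sum_if_i^2\Big)^{1/2}d\nu\le\sum_{j\ge0}2^{j/2}\int_Bh_{2^j}\,d\nu\le C\sum_{j\ge0}2^{j(1/2-1/p)}\le C.\qquad\square$$

**Remark** If $\alpha^*(M)>\alpha_p$, then Proposition 8 also gives
$$\int_B\Big(\sum_i|f_i|^p\Big)^{1/p}d\nu\le C\big(\alpha^*(M)-\alpha_p\big)^{-1/p}\Big(\sum_i\|f_i\|_1^p\Big)^{1/p}.$$
The left-hand side equals $\mu^{-1}\mathbb E\|\sum_i\theta_if_i\|_1$. This is therefore a bound on the *stable* type $p$ constant of $M$.

## 4 The Gaussian Case

In this section $p=2$, so all constants are absolute. We denote by $\varphi$ the standard Gaussian density, and recall that $e^{-b^2/2}=1/2$. The method is to add a fixed $f\in M$ to a Gaussian random element of $M$. Set
$$H(y,\lambda):=\mathbb E\,\psi_\lambda(\theta+y),\qquad Q(f):=\int_B\min(f^2,1)\,d\nu.$$

**Lemma 11** *Assume that $\dim M\ge n$ and $\alpha^*(M)\ge\widetilde\alpha$. For every $f\in M$ with $\|f\|_1\le1$, there is a $\lambda\in[0,11]$ such that*
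$$\int_BH\big(f(x),\lambda\big)\,d\nu(x)\le Cn^{-1/8}.\tag{6}$$

*Proof* By a theorem of Lewis [11], there are $f_1,\dots,f_n\in M$ such that $r:=(\sum_if_i^2)^{1/2}$ satisfies
$$\int_Br\,d\nu=1,\qquad\int_{\{r>0\}}\frac{f_if_j}r\,d\nu=\frac{\delta_{ij}}n.$$
The Cauchy–Schwarz inequality gives $\|\sum_ia_if_i\|_1\le n^{-1/2}(\sum_ia_i^2)^{1/2}$. Let $G:=\sum_i\theta_if_i$ and $F(\lambda):=\int_B\psi_\lambda(G+f)\,d\nu$. By the Gaussian Poincaré inequality, $\operatorname{Var}F(\lambda)\le1/n$ for each $\lambda$. As $F$ is $1$-Lipschitz in $\lambda$, a grid of mesh $n^{-1/4}$ gives
$$\mathbb E\max_{0\le\lambda\le11}|F(\lambda)-\mathbb EF(\lambda)|\le Cn^{-1/4}.$$
Also $\mathbb E\|G+f\|_1\le2$. By Markov's inequality, there is a realization for which $\|G+f\|_1\le5$ and the above maximum is at most $Cn^{-1/4}$. Apply (1) to this $G+f$. Since $5/(2\widetilde\alpha)<11$, we find a $\lambda\in[0,11]$ with
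$$\int_B\mathbb E\,\psi_\lambda\big(r(x)\theta+f(x)\big)\,d\nu(x)=\mathbb EF(\lambda)\le Cn^{-1/4}.\tag{7}$$

For $f=0$, (7) and Lemma 6 give $\delta^2=\|\sqrt r-1\|_2^2\le Cn^{-1/4}$. Hence $\|r-1\|_1\le2\delta\le Cn^{-1/8}$. For general $f$, we may therefore replace $r$ by $1$ in (7) at a cost of $Cn^{-1/8}$. $\square$

**Lemma 12** *Let $f\in L^1(B,\nu)$, $\lambda\in[0,11]$ and $\gamma\ge0$. If $\int_BH(f,\lambda)\,d\nu\le\gamma$, then*
$$\int_B\min(f^4,|f|)\,d\nu+(\lambda-b)^2\le C\big(Q(f)^2+\gamma\big).\tag{8}$$

*Proof* The function $H$ is even in $y$, and
$$\partial_y^2H(y,\lambda)=\varphi(\lambda-y)+\varphi(\lambda+y)-\varphi(y)=\varphi(y)\big(2e^{-\lambda^2/2}\cosh\lambda y-1\big).\tag{9}$$
For $\lambda=b$ this equals $\varphi(y)(\cosh by-1)$, which is positive for $y\ne0$ and of order $y^2$ near $0$. As $H(0,b)=0$, we have $H(y,b)\ge c\min(y^4,|y|)$.

Next, $\partial_\lambda H(y,\lambda)=\widetilde\alpha-\mathbb P(|\theta+y|>\lambda)$ is bounded and even in $y$, and its second derivative in $y$ is uniformly bounded. Thus
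$$|\partial_\lambda H(y,\lambda)-\partial_\lambda H(0,\lambda)|\le C\min(y^2,1).$$
By Lemma 6 with $r=1$, we have $H(0,\lambda)\ge c(\lambda-b)^2$ on $[0,11]$. Integrating in $\lambda$, we obtain
$$H(y,\lambda)\ge c\min(y^4,|y|)+c(\lambda-b)^2-C|\lambda-b|\min(y^2,1).$$
Put $y=f(x)$, integrate over $B$, and use $C|\lambda-b|Q(f)\le\frac c2(\lambda-b)^2+C'Q(f)^2$. $\square$

**Proposition 13** *Assume that $\dim M\ge n$ and $\alpha^*(M)\ge\widetilde\alpha$. Let $J$ be the largest integer with $4^J\le n^{1/8}$. Then every $f\in M$ with $\|f\|_1=1$ satisfies*
$$\int_B\min(f^2,4^J)\,d\nu\le C,\qquad\int_{\{|f|>2^J\}}|f|\,d\nu\le C2^{-J}.$$

*Proof* For $j\ge0$, set $q_j:=Q(2^{-j}f)$ and $u_j:=4^jq_j=\int_B\min(f^2,4^j)\,d\nu$. Note that $q_j\le2^{-j}$. Lemmas 11 and 12, applied to $2^{-j}f$, give
$$\nu\{|f|>2^j\}\le2^{-j}\int_{\{|f|>2^j\}}|f|\,d\nu\le C\big(q_j^2+n^{-1/8}\big).\tag{10}$$
Therefore
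$$u_{j+1}\le u_j+3\cdot4^j\,\nu\{|f|>2^j\}\le(1+C2^{-j})u_j+C4^jn^{-1/8}.$$
Now $u_0\le1$, the product $\prod_j(1+C2^{-j})$ converges, and $\sum_{j<J}4^jn^{-1/8}\le1$. Hence $u_J\le C$. This gives $q_J\le C4^{-J}$, and the second assertion follows from (10) with $j=J$. $\square$

*Proof of Theorem 2 for $p=2$* Passing to a subspace does not decrease $\alpha^*$, so we may assume that $\dim M=n<\infty$. Let $\tau(k)$ be the least constant such that
$$\Big(\mathbb E\Big\|\sum_{i=1}^k\epsilon_if_i\Big\|_1^2\Big)^{1/2}\le\tau(k)\Big(\sum_{i=1}^k\|f_i\|_1^2\Big)^{1/2}$$
for all $f_i\in M$, where the $\epsilon_i$ are independent random signs. We use two known facts.

The first is that $\tau(kl)\le\tau(k)\tau(l)$, see Maurey, Pisier [13]. It follows on replacing independent signs $\epsilon_{ij}$ by $\epsilon_i\epsilon_{ij}$. The second is the theorem of Tomczak-Jaegermann [18] that the Gaussian type $2$ constant of an $n$-dimensional space is attained, up to an absolute factor, on $n$ vectors. In $L^1$, Gaussian and Rademacher averages are both equivalent to $\|(\sum_i f_i^2)^{1/2}\|_1$. Hence
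$$T_2(M)\le C\tau(n).\tag{11}$$

Let $J$ be as in Proposition 13, and $k:=4^J$. By that proposition, each $f\in M$ can be written as $f'+f''$, where $\|f'\|_2\le C\|f\|_1$ and $\|f''\|_1\le Ck^{-1/2}\|f\|_1$. For $f_1,\dots,f_k\in M$, it follows that
$$\Big(\mathbb E\Big\|\sum_i\epsilon_if_i\Big\|_1^2\Big)^{1/2}\le\Big(\sum_i\|f_i'\|_2^2\Big)^{1/2}+\sum_i\|f_i''\|_1\le C\Big(\sum_i\|f_i\|_1^2\Big)^{1/2}.$$
Thus $\tau(k)\le C$. If $n\ge2^{32}$, then $k>n^{1/8}/4\ge n^{1/16}$, so $\tau(n)\le\tau(k)^{16}\le C$. If $n<2^{32}$, then $\tau(n)\le\sqrt n\le2^{16}$. In both cases, (11) completes the proof. $\square$

## 5 Sharp Bounds and Extremal Subspaces

*Proof of Corollary 3* For $p(M)=2$, the inequality is Theorem 1(ii). Suppose that $p(M)<2$ and $\alpha^*(M)>\alpha_{p(M)}$. By Lemma 7, there is a $q\in(p(M),2]$ with $\alpha_q\le\alpha^*(M)$. By Theorem 2, $M$ has type $q$, which is a contradiction. Equality holds for $S_p$ when $p>1$, and for $L^1(B,\nu)$ itself when $p=1$. $\square$

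*Proof of Corollary 4* By the theorem of Kwapień [9], the distance from a Banach space to a Hilbert space is at most the product of its type $2$ and cotype $2$ constants. Subspaces of $L^1$ have cotype $2$ with an absolute constant. The last assertion therefore follows from Theorem 2.

If $\dim M=n$ and $\alpha^*(M)\ge\alpha_p$, then Theorem 2 and Hölder's inequality give $\tau(n)\le Cn^{1/p-1/2}$. Inequality (11), which holds for every $n$-dimensional $M$, and Kwapień's theorem give the upper bound. For the lower bound, take the span of $n$ independent copies of $\theta^{(p)}$. It is isometric to $\ell_p^n$, and $d(\ell_p^n,\ell_2^n)=n^{1/p-1/2}$. $\square$

*Proof of Theorem 5* (i) Let $f\in M$ with $\|f\|_1=1$. Letting $n\to\infty$ in Proposition 13 shows that $f\in L^2$.

Let $0<t\le1$. Apply Lemma 11 to $tf$, let $n\to\infty$, and use the compactness of $[0,11]$. We obtain a $\lambda_t\in[0,11]$ with
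$$\int_BH(tf,\lambda_t)\,d\nu\le0.\tag{12}$$
As $Q(tf)\le t^2\|f\|_2^2$, Lemma 12 gives
$$\int_B\min\big(f^4,t^{-3}|f|\big)\,d\nu+\Big(\frac{\lambda_t-b}{t^2}\Big)^2\le C\|f\|_2^4.$$
Thus $f\in L^4$, by monotone convergence. Moreover, $(\lambda_t-b)/t^2$ converges to some $s$ along a sequence $t\to0$.

By (9), the fourth and sixth $y$-derivatives of $H$ are uniformly bounded. As $H$ is even in $y$, we have, uniformly in $\lambda$,
$$H(y,\lambda)=H_0(\lambda)+\frac{H_2(\lambda)}2y^2+\frac{H_4(\lambda)}{24}y^4+O\big(\min(y^6,y^4)\big),$$
where $H_k(\lambda):=\partial_y^kH(0,\lambda)$. From the proof of Lemma 6 and from (9),
$$H_0(b)=H_0'(b)=H_2(b)=0,\qquad H_0''(b)=2\varphi(b)=\varphi(0),$$
$$H_2'(b)=-b\varphi(0),\qquad H_4(b)=b^2\varphi(0).$$
Divide (12) by $\varphi(0)t^4$ and pass to the limit along the sequence. The remainder tends to $0$ by dominated convergence, and we get
$$0\ge\frac{s^2}2-\frac{bs}2\|f\|_2^2+\frac{b^2}{24}\|f\|_4^4\ge\frac{b^2}{24}\big(\|f\|_4^4-3\|f\|_2^4\big).$$
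This is the first inequality, and it is an equality on $S_2$. The second follows from it by Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$.

(ii) A Banach space of stable type $p<2$ has type $q$ for some $q>p$, see Maurey, Pisier [13] or Ledoux, Talagrand [10, Chap. 9]. Since $p(M)=p$, the space $M$ is not of stable type $p$. In the notation of Sect. 3, this means that there are families $f_i\in M$ with $\int_Br\,d\nu=1$ and with $V$ arbitrarily small.

Adjoin to such a family an $m\in M$ with $\|m\|_1\le1$. The new function $R:=(r^p+|m|^p)^{1/p}$ satisfies $R\ge|m|$ and $1\le\int_BR\,d\nu\le2$. By Proposition 8,
$$2\,\nu\{|m|>8\}\le\int_B\big(\sqrt{|m|}-\sqrt2\big)_+^2\,d\nu\le C\big(V+\|m\|_1^p\big).$$
Letting $V\to0$ gives $\nu\{|m|>8\}\le C\|m\|_1^p$. This inequality is trivial when $\|m\|_1>1$. Replacing $m$ by $8m/t$ finishes the proof. $\square$

**Remark** Theorem 2 has no converse in terms of the normed space alone. By transplanting $M$ isometrically onto a set of small measure, one makes $\alpha^*(M)$ arbitrarily small without changing any type constant. For the equivalence of reflexivity with uniform integrability of the unit ball, which underlies Theorem 1(i), see Kadec, Pełczyński [8] and the account in Heil [7] or any text on weak compactness in $L^1$; it is not used in our proofs.

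**Remark** We have not tried to find the best constants $C_p$. The conditions in Theorem 5 are necessary for equality in Corollary 3, and we do not know a complete description of the extremal subspaces.
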